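\documentclass[12pt, a4paper]{article}

\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\calG}{{\cal G}}
\newcommand{\eps}{{\varepsilon}}

\title{Convergence of genetic column generation: \\ Sharp error bounds for multi-marginal optimal transport with Coulomb cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}
Genetic column generation ({\tt GenCol}) attacks the $N$-marginal optimal transport problem of density functional theory by mutating the particle configurations in the support of the current plan. We determine the worst-case accuracy of this local search for the Coulomb cost in three dimensions. If a mutation may move up to $k$ particles, then (i) every plan at which the search can stop is within $Kk^{-1/3}\int\rho^{4/3}$ of the optimal cost, with $K$ independent of $N$, the mesh, and the density $\rho$, (ii) when parents are replaced generation by generation, this accuracy is reached in polynomially many steps for each fixed $k$, and (iii) the exponent $1/3$ is sharp, and even mutations of $N/4$ particles do not make the method exact. In the thermodynamic limit, mutations of single particles and of small spatial windows give a vanishing error per particle after $O(N^5\log N)$ genetic samples. The main tool is an electrostatic inequality which says that every neutral system of unit point charges can be broken into small neutral pieces at little expense of energy.
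\end{abstract}

\section{Introduction} \label{sec:intro}

A multi-marginal optimal transport (MMOT) problem with $N$ marginals on $\ell$ gridpoints is a linear program with $\ell^N$ unknowns. The case of the Coulomb cost describes the strongly correlated limit of density functional theory \cite{Se99, CFK13, BDG12}. There $N$ is the number of electrons, so one needs methods which never look at more than a tiny fraction of the unknowns.

Friesecke and V\"ogler \cite{FV18} showed that some optimizer is a mixture of at most $\ell$ particle configurations. Other reductions use semidefinite relaxation \cite{KY19} or moment constraints \cite{ACEL21}. In \cite{FSV22}, Friesecke, Schulz, and V\"ogler introduced the {\tt GenCol} algorithm, which searches for a sparse optimizer by moving single particles in the configurations currently in use. On one-dimensional benchmarks it returned the exact solution, with an effort that seemed to grow polynomially in the thermodynamic limit. They left a proof open, and showed that for general pair potentials the search for the best new configuration is NP-complete. Friesecke and Penka extended the method to general costs \cite{FP23} and proved that it is exact for two marginals \cite{FP25}. For $N$ marginals their argument needs mutations of all particles but one, and there are exponentially many of these. Further hardness results are known for the Coulomb--Buckingham cost \cite{AB21} and for selecting sites of least Coulomb energy \cite{NE26}; the approximation scheme of \cite{EA26} for the latter problem takes time exponential in $N$. We know of no earlier error bound for {\tt GenCol} with many marginals and mutations of bounded size.

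Here we give such a bound, of the correct order, for the Coulomb cost in $\R^3$. Let a mutation move at most $k$ particles, and suppose that the plan $\alpha$ cannot be improved with the help of such mutations. Then its cost exceeds the optimal cost $C_*$ by
\begin{equation} \label{main}
   C[\alpha]-C_* \;\le\; K\,k^{-1/3}\int_{\R^3}\rho^{4/3}
\end{equation}
(Theorem \ref{T:accuracy}). Here $\rho$ is the electron density, on which no regularity is imposed, and $K$ is a universal constant. The integral is the natural scale of the exchange-correlation energy. Thus the size of the mutations needed to resolve this energy to a given precision does not grow with the system. The accuracy \eqref{main} is reached in polynomially many steps (Theorem \ref{T:steps}), and the factor $k^{-1/3}$ cannot be improved (Theorem \ref{T:trap}). In particular, {\tt GenCol} is not always exact for the Coulomb cost, but with slowly growing mutations it becomes exact per particle in the thermodynamic limit, in polynomial time (Corollary \ref{C:thermo}).

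The proofs rest on three ideas:
\begin{itemize}
\item The difference of two configurations is a neutral system of charges $\pm1$, and each neutral subsystem is a mutation. Partitioning the difference between a local and a global optimum is a standard device in the analysis of local search \cite{CKM19, FRS19}. Here it can be done so that the marginal is preserved exactly.
\item To find a good partition in spite of the long range of the interaction, we gradually switch on an extra repulsion between all charges and let the system fall apart. The size and charge of the fragments are controlled by averaging over planar cuts, an argument of Frank, Killip, and Nam for the liquid drop model \cite{FKN16} which was brought to optimal transport in \cite{DLN25}. A random recombination then makes the fragments exactly neutral.
\item Bad plans which no small mutation can improve are provided by crystals with pinned domain walls.
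\end{itemize}
The setting is described in section \ref{sec:setting}, and \eqref{main} is proved in sections \ref{sec:frag}--\ref{sec:accuracy}. Section \ref{sec:local} treats spatially localized mutations, section \ref{sec:steps} the number of steps, and section \ref{sec:trap} the lower bound.

\section{MMOT, column generation, search rules} \label{sec:setting}

{\bf The discrete problem.} Let $X\subset h\Z^3$ be any set of $\ell$ gridpoints, and let $\rho:X\to[0,1]$ satisfy $\sum_x\rho(x)=N$ for an integer $N\ge2$. For a real function $u$ on a finite subset of $\R^3$ put
$$
   I(u)=\frac12\sum_{x\ne x'}\frac{u(x)u(x')}{|x-x'|},
$$
and for a finite set $S$ put $c(S)=I(\one_S)$. A {\it column} is a subset $S\subseteq X$ with $N$ elements. Symmetric MMOT with Coulomb cost is the {\it master problem}
\begin{equation} \label{MP}
  \mbox{Minimize } C[\alpha]=\sum_S\alpha_S\,c(S) \quad \mbox{subject to } \sum_S\alpha_S\one_S=\rho, \;\; \alpha\ge0.
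\end{equation}
This is the formulation of \cite{FV18, FSV22}, with columns $\one_S/N$ and marginal $\rho/N$. Multiply occupied sites have infinite cost and are left out; for the same reason $\rho\le1$ is necessary for a finite cost. A feasible $\alpha$ is called a {\it plan}. It is a probability distribution on columns, and $S$ is {\it active} if $\alpha_S>0$. We write $C_*$ for the minimum in \eqref{MP}.

A plan with at most $\ell$ active columns is easy to write down. Partition $[0,N)$ into half-open intervals of lengths $\rho(x)$, pick $\theta\in[0,1)$ uniformly, and occupy the sites whose intervals meet $\theta+\Z$.
\vspace*{2mm}

{\bf The energy scale.} Spreading each mass $\rho(x)$ evenly over its grid cell gives a density $\bar\rho$ on $\R^3$. The integral in \eqref{main} stands for
$$
   \Lambda(\rho)=\int_{\R^3}\bar\rho^{\,4/3}=\frac1h\sum_{x\in X}\rho(x)^{4/3}.
$$
The optimal cost differs from the explicit mean-field energy $I(\rho)$ by at most a multiple of $\Lambda(\rho)$ (the Lieb--Oxford bound \cite{LO81}; see Lemmas \ref{L:meanfield} and \ref{L:LO}). For a constant density on a growing cube, $I(\rho)$ is of order $N^{5/3}$ and $\Lambda(\rho)$ of order $N$. An error bound is therefore informative only if it is small compared with $\Lambda(\rho)$.
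\vspace*{2mm}

{\bf Genetic column generation.} The {\it restricted master problem} (RMP) on a pool $\Omega$ of columns is \eqref{MP} with $\alpha$ supported in $\Omega$. Its dual is to maximize $\sum_x y(x)\rho(x)$ over those $y:X\to\R$ for which
$$
   {\rm gain}(S):=\sum_{x\in S}y(x)-c(S)
$$
is nonpositive for all $S\in\Omega$. A {\it search rule} assigns to each column a set of {\it children}, among which we count the column itself. {\tt GenCol} draws a child of an active column, adds it to the pool if its gain is positive, solves the RMP and its dual again, and repeats. We mainly study the following rule.
\\[2mm]
{\bf $k$-particle rule.} {\it The children of $S$ are the columns $S'$ with $|S\setminus S'|\le k$.}
\\[2mm]
For $k=1$ this is the rule of \cite{FP23}. In \cite{FSV22} the particle must in addition move to a neighbouring site.

Given a rule and a plan $\alpha$, let $C^+[\alpha]\le C[\alpha]$ be the value of the RMP on the set of all children of active columns. We call $\alpha$ {\it stationary} if $C^+[\alpha]=C[\alpha]$. Suppose that {\tt GenCol} stops because no child of an active column has positive gain. Then weak duality gives $C^+[\alpha]\ge\sum_xy(x)\rho(x)=C[\alpha]$. So the final plan is stationary, however the pool was initialized and cleared.

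Throughout, $K$ denotes a universal constant which may change from line to line. All energies scale like $1/h$, so in the proofs we take $h=1$.

\section{Breaking Coulomb systems into neutral pieces} \label{sec:frag}

In this section $Z\subset\R^3$ is any finite set of at least two points, carrying charges $q:Z\to\{\pm1\}$. Let $d_z$ be the distance from $z$ to $Z\setminus\{z\}$. For $B\subseteq Z$ and $a\in\R^3$ write
$$
  I(B)=I(q\one_B), \quad Q(B)=\sum_{z\in B}q(z), \quad M(B)=\sum_{z\in B}\frac1{d_z}, \quad
  \phi_B(a)=\sum_{z\in B\setminus\{a\}}\frac{q(z)}{|z-a|}.
$$
The distances $d_z$ always refer to $Z$, so $M$ is additive. We call $B$ {\it neutral} if $Q(B)=0$.

We begin with three elementary estimates. The first is Onsager's inequality \cite{On39}, and the cone argument used for the others is due to Stone \cite{St77}.

\begin{lem} \label{L:basic}
Let $B\subseteq Z$ have $n$ points. Then
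\begin{align}
  I(u)&\ge-M(B) \quad\mbox{for all } u:B\to[-1,1], \label{onsager}\\
  c(B)&\le Kn^{2/3}M(B), \label{pack1}\\
  \sum_{a\in B}\Bigl(\sum_{z\in B\setminus\{a\}}|z-a|^{-2}\Bigr)^{1/2}&\le Kn^{1/6}M(B). \label{pack2}
\end{align}
\end{lem}
\begin{proof}
The open balls of radius $d_z/2$ about the points $z$ are disjoint. Spread the charge $u(z)$ uniformly over the boundary of its ball. By Newton's theorem the resulting measure has Coulomb energy $I(u)+\sum_z u(z)^2/d_z$. This is nonnegative, which proves \eqref{onsager}.

For $1\le j<n$ let $z_1,\ldots,z_j$ be the $j$ nearest neighbours of $a$ in $B$, with ties broken arbitrarily, and let $r=r_j(a)=|z_j-a|$. Since $d_{z_i}\le r$, the disjoint balls about the $z_i$ lie within distance $3r/2$ of $a$. Hence $\sum_i d_{z_i}^3\le27r^3$, and convexity of $t\mapsto t^{-1/3}$ gives
$$
   \frac1{r_j(a)}\le 3j^{-4/3}\sum_{i=1}^j\frac1{d_{z_i}}.
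$$
A given point $w$ is among the $j$ nearest neighbours of at most $Kj$ points. To see this, cover $\R^3$ by $K$ cones with apex $w$, in each of which all angles are below $60^\circ$. If one cone contained $j+1$ such points, the one farthest from $w$ would be strictly closer to the other $j$ than to $w$, which is impossible. Consequently
$$
   \sum_{a\in B}\frac1{r_j(a)}\le Kj^{-1/3}M(B).
$$
Summation over $j$ gives \eqref{pack1}. The square root in \eqref{pack2} is at most $\sum_{i:\,2^i<n}2^{i/2}/r_{2^i}(a)$, and summation over $a$ and $i$ gives \eqref{pack2}.
\end{proof}

Next we break a system into small fragments, which need not yet be neutral.

\begin{lem} \label{L:fission} (Fission)
Let $G\subseteq Z$ and $0<\eta\le1$. Then $G$ has a partition into sets $B$ with $|B|\le2/\eta$ such that
\begin{equation} \label{fission}
   \sum_B I(B)\le I(G)+K\eta^{1/3}M(G),
\end{equation}
and such that every part satisfies
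\begin{equation} \label{stable}
  Q(B)^2\le|B|, \qquad \phi_B(a)^2\le\sum_{z\in B}|z-a|^{-2}\;\;(a\notin B), \qquad \sum_{a\in B}|\phi_B(a)|\le2M(B).
\end{equation}
\end{lem}
\begin{proof}
For $0\le t\le1$ let $f(t)$ be the minimum of $\sum_B\bigl(I(B)+t\,c(B)\bigr)$ over all partitions of $G$. Let $t>0$, and let $B$ be a part of a minimizing partition, with $n$ points. Splitting $B$ cannot lower the energy, so
\begin{equation} \label{cut}
   \sum_{z\in A}\,\sum_{z'\in B\setminus A}\frac{q(z)q(z')+t}{|z-z'|}\le0 \quad\mbox{for all }A\subseteq B.
\end{equation}
Given any map $p:B\to\R^3$, insert $A=\{z:\omega\cdot p(z)>s\}$, integrate over $s\in\R$, and average over unit vectors $\omega$. Each pair receives the weight $\frac12|p(z)-p(z')|$, whence
$$
   \sum_{z\ne z'\in B}\bigl(q(z)q(z')+t\bigr)\frac{|p(z)-p(z')|}{|z-z'|}\le0.
$$
For $p(z)=z$ this reads $Q(B)^2-n+t\,n(n-1)\le0$. Therefore $Q(B)^2\le n$ and $n\le1+1/t\le2/t$. For the inversion $p(z)=(z-a)/|z-a|^2$ the quotient equals $|z-a|^{-1}|z'-a|^{-1}$, and dropping the terms with $t$ gives the second bound in \eqref{stable}. For $a\in B$, \eqref{cut} with $A=\{a\}$ gives $q(a)\phi_B(a)\le0$. Hence $\sum_{a\in B}|\phi_B(a)|=-2I(B)\le2M(B)$ by \eqref{onsager}.

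The function $f$ is a minimum of finitely many affine functions. Except at finitely many $t$, its derivative is $\sum_Bc(B)$ for a minimizing partition. By \eqref{pack1} and the bound $|B|\le2/t$,
$$
   f'(t)\le Kt^{-2/3}M(G).
$$
Since $f(0)\le I(G)$, integration gives $f(\eta)\le I(G)+K\eta^{1/3}M(G)$. As $c\ge0$, a minimizing partition for $t=\eta$ has all the asserted properties.
\end{proof}

The bounds \eqref{stable} allow us to reassemble the fragments into two neutral halves.

\begin{lem} \label{L:bisect} (Neutral bisection)
Let $G\subseteq Z$ be neutral, with $n\ge256$ points. There is a random partition of $G$ into two neutral, possibly empty, sets $G_+$ and $G_-$ such that
$$
   \E\bigl[I(G_+)+I(G_-)\bigr]\le I(G)+K_0\,n^{-1/3}M(G)
$$
with a universal constant $K_0$, and such that for every $z\in G$ the part $G(z)$ containing $z$ satisfies $\E|G(z)|\le3n/4$.
\end{lem}
\begin{proof}
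Take the fragments $B$ of Lemma \ref{L:fission} with $\eta=16/n$, so that $|B|\le n/8$. Choose independent uniform signs $\eps_B$ and put
$$
   v(z)=\eps_B\,q(z)\;\;(z\in B), \qquad \theta=\frac1n\sum_{z\in G}v(z).
$$
Then $\E\theta^2=n^{-2}\sum_BQ(B)^2\le1/n$. Since $n$ is even, so is $n\theta$. Among the entries of $v$ which have the majority sign, reverse a uniformly random set of $n|\theta|/2$. This gives $v':G\to\{\pm1\}$ with sum zero. Define $G_\pm=\{z:v'(z)=\pm q(z)\}$. Since $q\one_{G_\pm}=(q\pm v')/2$ on $G$, both sets are neutral and
\begin{equation} \label{parallel}
   I(G_+)+I(G_-)=\tfrac12\bigl(I(G)+I(v')\bigr).
\end{equation}
Given $v$, an entry of the majority sign is reversed with probability $|\theta|/(1+|\theta|)$. So two points from different fragments lie in the same part with probability at most $\frac12+2\E|\theta|\le\frac58$. It follows that $\E|G(z)|\le\frac n8+\frac{5n}8=\frac{3n}4$.

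It remains to bound $\E I(v')$. Given $v$, the mean of $v'$ is $u=(v-\theta)/(1+|\theta|)$. Distinct entries of $v'$ have nonpositive conditional covariance, because we sample without replacement. Hence $\E[I(v')\,|\,v]\le I(u)$. Moreover, by \eqref{onsager},
$$
   I(u)=I(v-\theta)-\bigl((1+|\theta|)^2-1\bigr)I(u)\le I(v-\theta)+3|\theta|M(G).
$$
Expanding the quadratic form and using $\E[\theta v(z)]=Q(B)q(z)/n$ for $z\in B$, we get
$$
   \E I(v-\theta)=\sum_BI(B)-\frac1n\sum_{a\in G}\sum_BQ(B)\phi_B(a)+c(G)\,\E\theta^2 .
$$
The first term is bounded by \eqref{fission}, and the last is at most $Kn^{-1/3}M(G)$ by \eqref{pack1}. In the double sum, the terms with $a\in B$ contribute at most $2\sqrt n\,M(G)$ in absolute value, by \eqref{stable}. By Cauchy--Schwarz, \eqref{stable}, and \eqref{pack2}, the others contribute at most
$$
   \sum_{a\in G}\sqrt n\,\Bigl(\sum_{z\in G\setminus\{a\}}|z-a|^{-2}\Bigr)^{1/2}\le Kn^{2/3}M(G).
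$$
Altogether $\E I(v')\le I(G)+Kn^{-1/3}M(G)$, and \eqref{parallel} completes the proof.
\end{proof}

We can now prove the electrostatic inequality behind \eqref{main}.

\begin{thm} \label{T:frag} (Neutral fragmentation)
If $Z$ is neutral and $k\ge1$, then $Z$ has a partition $\calG$ into neutral sets of at most $2k$ points such that
$$
   \sum_{G\in\calG}I(G)\le I(Z)+Kk^{-1/3}M(Z).
$$
\end{thm}
\begin{proof}
If $k<128$, take any partition into neutral pairs. Then $\sum_GI(G)\le0\le I(Z)+M(Z)$ by \eqref{onsager}.

Let $k\ge128$. Fix $K_1$ with $\bigl((8/7)^{1/3}-1\bigr)K_1>K_0$, and put
$$
   F(G)=I(G)-K_1\max(|G|,k)^{-1/3}M(G).
$$
Let $\calG$ minimize $\sum_GF(G)$ among all partitions of $Z$ into neutral sets. Suppose that some $G\in\calG$ has $n>2k$ points, and bisect it by Lemma \ref{L:bisect}. Since $\max(|G(z)|,k)\le\frac12(|G(z)|+n)$, this maximum has mean at most $7n/8$. Jensen's inequality, applied for each $z$, gives
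$$
   \E\bigl[F(G_+)+F(G_-)\bigr]\le I(G)+\bigl(K_0-(8/7)^{1/3}K_1\bigr)n^{-1/3}M(G)<F(G),
$$
which contradicts minimality. So all parts have at most $2k$ points. Finally,
$$
   \sum_{G\in\calG}I(G)-K_1k^{-1/3}M(Z)\le\sum_{G\in\calG}F(G)\le F(Z)\le I(Z). \qedhere
$$
\end{proof}

\section{Accuracy of stationary plans} \label{sec:accuracy}

To two columns $S$ and $T$ we associate their symmetric difference $Z=S\triangle T$, with charges $q=\one_T-\one_S$. It is neutral, and for each neutral $G\subseteq Z$ the set $S\triangle G$ is a column, obtained from $S$ by moving $|G|/2$ particles. Let $\calG$ be a partition of $Z$ into neutral sets, and call
$$
   \Delta(\calG)=\sum_{G\in\calG}I(G)-I(Z)
$$
its {\it defect}. (If $S=T$, then $\calG$ is empty and $\Delta(\calG)=M(Z)=0$.) Since $I$ is a quadratic form, $c(S\triangle G)-c(S)-I(G)$ is linear in $q\one_G$. Therefore
\begin{align}
   \sum_{G\in\calG}\bigl(\one_{S\triangle G}-\one_S\bigr)&=\one_T-\one_S, \label{ex1}\\
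   \sum_{G\in\calG}\bigl(c(S\triangle G)-c(S)\bigr)&=c(T)-c(S)+\Delta(\calG). \label{ex2}
\end{align}

In the next three lemmas we fix a plan $\alpha$ and a search rule which includes all one-particle moves, and we put $\delta=C[\alpha]-C^+[\alpha]$. The column $S$ is drawn from $\alpha$, and $T$ is drawn independently from an optimal plan. Since both have mean occupation $\rho$,
\begin{equation} \label{EI}
   \E I(Z)=C[\alpha]+C_*-2I(\rho).
\end{equation}

\begin{lem} \label{L:exchange}
Suppose that for each pair $(S,T)$ a partition $\calG$ of $Z$ into neutral sets is given, such that every $S\triangle G$, $G\in\calG$, is a child of $S$. Then
$$
   C[\alpha]-C_*\le N\delta+\E\Delta(\calG).
$$
\end{lem}
\begin{proof}
There are at most $N$ parts. Given $S$ and $T$, output each $S\triangle G$ with probability $1/N$, and output $S$ with the remaining probability. By \eqref{ex1} the output has mean occupation $\rho+\frac1N\E[\one_T-\one_S]=\rho$. So its law is a plan supported on children of active columns. By \eqref{ex2} its cost is $C[\alpha]+\frac1N\bigl(C_*-C[\alpha]+\E\Delta(\calG)\bigr)$, and this is at least $C^+[\alpha]$.
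\end{proof}

\begin{lem} \label{L:meanfield}
We have $C_*\le I(\rho)$ and $C[\alpha]\le I(\rho)+N\delta/2$. Hence $\E I(Z)\le N\delta/2$.
\end{lem}
\begin{proof}
The first claim follows by pipage rounding \cite{AS04}. If $\rho$ is not the indicator function of a column, it is fractional at two sites $x$, $x'$. The function $I$ is concave in the direction $\one_{\{x\}}-\one_{\{x'\}}$. Follow this direction both ways until another entry reaches $0$ or $1$. This writes $\rho$ as a convex combination of two densities with fewer fractional entries, and the corresponding average of $I$ is at most $I(\rho)$. Now use induction.

For the second claim, partition $Z$ into neutral pairs. Pairs have negative energy, so $\Delta(\calG)\le-I(Z)$. Lemma \ref{L:exchange} and \eqref{EI} give $2C[\alpha]-2I(\rho)\le N\delta$.
\end{proof}

The next lemma is a Lieb--Oxford inequality with a remainder term. We follow the maximal function proof of that inequality in \cite{LSY95, LNP16}.

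\begin{lem} \label{L:LO}
$\E M(Z)\le4\,\E I(Z)+K\Lambda(\rho)$.
\end{lem}
\begin{proof}
Let $d\nu=du\,dr/(\pi r^5)$ on the set of open balls with centre $u\in\R^3$ and radius $r\ge\frac12$. Smaller balls contain at most one lattice point. So, by the Fefferman--de la Llave formula \cite{FL86}, the balls containing two given points $x\ne x'$ of $\Z^3$ have $\nu$-measure $1/|x-x'|$.

Let $n_S$, $n_T$, $n_Z$ count the points of $S$, $T$, $Z$ in a ball, and let $\mu=\E n_S=\E n_T$. Put $g(n)=n$ for $n\ge2$ and $g(0)=g(1)=0$. Applying the formula to each point of $Z$ and a nearest neighbour gives $M(Z)\le\int g(n_Z)\,d\nu$. Also
$$
   g(n_Z)\le2g(n_S)+2g(n_T)+2\cdot\one_{\{n_S=n_T=1\}},
$$
and by independence the last event has probability at most $\min(\mu,\mu^2)$. Next,
$$
   \E g(n_S)\le\E[n_S(n_S-1)]-\mu^2+2\min(\mu,\mu^2).
$$
For $\mu\le1$ this holds because $g(n)\le n(n-1)$. For $\mu\ge1$ it holds because $g(n)\le n$ and $\E n_S^2\ge\mu^2$. The same bound applies to $T$. Since $\int n_S(n_S-1)\,d\nu=2c(S)$ and $2I(\rho)\le\int\mu^2d\nu<\infty$, we obtain from \eqref{EI}
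$$
   \E M(Z)\le4\,\E I(Z)+10\int\min(\mu,\mu^2)\,d\nu.
$$
Finally, $\mu$ is at most the integral of $\bar\rho$ over the concentric ball of radius $3r$. Hence $\mu\le A(u)r^3$, where $A$ is $36\pi$ times the Hardy--Littlewood maximal function of $\bar\rho$. We have $\int_0^\infty\min(Ar^3,A^2r^6)\,r^{-5}dr=\frac32A^{4/3}$, and the maximal inequality in $L^{4/3}$ finishes the proof.
\end{proof}

The main result of the paper is:

\begin{thm} \label{T:accuracy} (Accuracy of the $k$-particle rule)
There is a universal constant $K$ such that for all $h$, $X$, $N$, $\rho$, $k$ and every plan $\alpha$,
\begin{equation} \label{accuracy}
   C[\alpha]-C_*\le KN\bigl(C[\alpha]-C^+[\alpha]\bigr)+Kk^{-1/3}\Lambda(\rho).
\end{equation}
In particular, every stationary plan satisfies $C[\alpha]-C_*\le Kk^{-1/3}\Lambda(\rho)$.
\end{thm}
\begin{proof}
Apply Lemma \ref{L:exchange} with the partitions from Theorem \ref{T:frag}. By Lemmas \ref{L:LO} and \ref{L:meanfield},
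$$
   \E\Delta(\calG)\le Kk^{-1/3}\,\E M(Z)\le Kk^{-1/3}\bigl(N\delta+\Lambda(\rho)\bigr). \qedhere
$$
\end{proof}

There is a parallel statement for the pricing problem of maximizing the gain over all columns, and hence for the Kantorovich potential.

\begin{coro} \label{C:pricing} (Pricing by local search)
Let $y:X\to\R$ be arbitrary, and suppose that no child of $S$ under the $k$-particle rule has a larger gain than $S$. Then
$$
   \max_T\,{\rm gain}(T)\le{\rm gain}(S)+Kk^{-1/3}N/h.
$$
If {\tt GenCol} stops with dual state $y$, then $y-Kk^{-1/3}/h$ is feasible for the dual of the full problem \eqref{MP}.
\end{coro}
\begin{proof}
By \eqref{ex1} and \eqref{ex2}, ${\rm gain}(T)-{\rm gain}(S)\le\Delta(\calG)$ for the partition from Theorem \ref{T:frag}, and $M(Z)\le2N/h$. For the second claim take $S$ active, so that ${\rm gain}(S)=0$ by complementary slackness.
\end{proof}

\section{Localized mutations} \label{sec:local}

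The number of children under the $k$-particle rule is a polynomial whose degree grows with $k$. When the number of particles is comparable to the volume, a much smaller set of mutations is just as good. For an integer $R\ge1$, call $x+h\{0,\ldots,R-1\}^3$ with $x\in h\Z^3$ a {\it window}, and let $V$ be the number of windows meeting $X$. Then $V\ge\max(\ell,R^3)$. If $X$ is a cube with at least $R$ points per side, then $V\le8\ell$.
\\[2mm]
{\bf Window rule.} {\it The children of $S$ are the columns $S'$ for which $|S\setminus S'|\le1$ or $S\triangle S'$ is contained in a window.}
\vspace*{2mm}

We use the following inequality of Graf and Schenker \cite{GS95}; see \cite{LLS18} for its role in the thermodynamic limit of MMOT. Cut each cube of a cubic tiling with side $s$ into 24 congruent tetrahedra, each spanned by the centre, a face centre, and an edge of that face. Apply a uniformly random translation within one period, and then a uniformly random rotation. Then for any finite system $Z$ of charges $\pm1$ the resulting tiles $\tau$ satisfy
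\begin{equation} \label{GS}
   \E\sum_\tau I(Z\cap\tau)\le I(Z)+K|Z|/s.
\end{equation}
The sets $Z\cap\tau$ need not be neutral. The next lemma lets us remove their excess charges at bounded cost each.

\begin{lem} \label{L:ionize}
If $B\subset\Z^3$ is a finite system of charges $\pm1$ with $Q(B)\ne0$, then there is $z\in B$ with the sign of $Q(B)$ such that $I(B\setminus\{z\})\le I(B)+11$.
\end{lem}
\begin{proof}
We may assume $Q(B)>0$. Consider $\phi(x)=\sum_{z\in B}q(z)/|x-z|$ outside the open balls of radius $\frac14$ about the positive charges. There $\phi$ is subharmonic, tends to zero at infinity, and is positive for large $|x|$. So its supremum $m$ over this region is positive, and is attained at a point $x$ with $|x-z|=\frac14$ for some positive charge $z$. The function $u=m-2-\phi+|\cdot-z|^{-1}$ extends harmonically to the unit ball about $z$. It is nonnegative on the sphere of radius $\frac12$, hence inside it, and $u(x)=2$. Harnack's inequality $u(x)\ge\frac29u(z)$ gives $u(z)\le9$. Thus $I(B)-I(B\setminus\{z\})=\phi_B(z)=m-2-u(z)>-11$.
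\end{proof}

\begin{thm} \label{T:window} (Accuracy of the window rule)
There is a universal constant $K$ such that, under the window rule, every plan $\alpha$ satisfies
\begin{equation} \label{window}
   C[\alpha]-C_*\le KN\bigl(C[\alpha]-C^+[\alpha]\bigr)+\frac{KV}{hR}.
\end{equation}
\end{thm}
\begin{proof}
Fix $Z=S\triangle T$ and take the random tiling with $s=R/2$. Tiles have diameter $R/2$, so the lattice points of each tile lie in a window. Use Lemma \ref{L:ionize} repeatedly to remove $|Q(Z\cap\tau)|$ charges from each tile, leaving a neutral set. The removed charges form a neutral set, which we split into neutral pairs; these have negative energy. We obtain a partition $\calG$ as required in Lemma \ref{L:exchange}, and by \eqref{GS} its mean defect is at most
$$
   K|Z|/R+11\,\E\sum_\tau|Q(Z\cap\tau)|.
$$

To bound the last sum, spread each charge uniformly over a ball of radius $\frac12$. The resulting potential $\psi$ is $C^1$, and $\int|\nabla\psi|^2=8\pi\bigl(I(Z)+\frac65|Z|\bigr)$. Let $F$ be the union of the faces of the tiles. All tiles meeting $Z$ lie in $U=X+[-R/2,R/2]^3$, which has volume $V$. By Gauss's law,
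$$
   \sum_\tau|Q(Z\cap\tau)|\le2\,\bigl|\{z\in Z:{\rm dist}(z,F)<\tfrac12\}\bigr|+\frac1{2\pi}\int_{F\cap U}|\nabla\psi|.
$$
The faces have area at most $K/R$ per unit volume. Averaging over the translation therefore gives
$$
   \E\sum_\tau|Q(Z\cap\tau)|\le\frac KR\Bigl(|Z|+\int_U|\nabla\psi|\Bigr)\le\frac KR\Bigl(|Z|+V+\int|\nabla\psi|^2\Bigr).
$$
Since $|Z|\le V$, some tiling yields $\Delta(\calG)\le\frac KR\bigl(V+I(Z)+\frac65|Z|\bigr)$. Now average over $S$ and $T$, and apply Lemmas \ref{L:exchange} and \ref{L:meanfield}.
\end{proof}

\section{Number of steps; thermodynamic limit} \label{sec:steps}

Inequalities \eqref{accuracy} and \eqref{window} also say that, as long as the error is large, the children of the active columns suffice to remove a definite fraction of it. To exploit this we keep the parents fixed for one generation, and clear the pool only between generations.

Suppose that the sampler produces each child of a given parent with probability at least $1/m$. For the $k$-particle rule, $k\le N$, we may take $m=(N\ell)^k$: choose a particle and a site uniformly, move the particle there if the site is empty, and do this $k$ times. For the window rule we may take $m=2\max(N\ell,2^{R^3}V)$: with equal probabilities, either make one such move, or rearrange the particles in a random window uniformly.
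\vspace*{4mm}

\begin{algorithm}[H]
\DontPrintSemicolon
 \KwIn{$X$, $\rho$, a search rule with sampler as above, maxgen}
 \KwOut{a plan $\alpha$ with at most $\ell$ active columns}
 $\alpha$ = any plan with at most $\ell$ active columns\;
 \For{generation $=1,\ldots,$ maxgen}{
   parents = active columns of $\alpha$, \, $\Omega$ = parents\;
   $(\alpha,y)$ = basic solution of the RMP on $\Omega$, and a dual solution\;
   \For{sample $=1,\ldots,2\ell^2m$}{
     child = random child of a uniformly chosen parent\;
     \If{${\rm gain}({\rm child})>0$}{
        add child to $\Omega$ and recompute $(\alpha,y)$\;
     }
   }
 }
 \caption{{\tt GenCol} in generations}
 \label{alg}
\end{algorithm}
\vspace*{4mm}

\begin{thm} \label{T:steps} (Polynomial convergence)
Fix $K\ge1$ for which \eqref{accuracy} and \eqref{window} hold. Let $\eps=Kk^{-1/3}\Lambda(\rho)$ for the $k$-particle rule with $k\le N$, and $\eps=KV/(hR)$ for the window rule. Let $0<p<1$ and ${\rm maxgen}=\lceil2KN\log(\ell^2/p)\rceil$. Then, from any initial plan, Algorithm \ref{alg} uses $O\bigl(m\ell^2N\log(\ell/p)\bigr)$ samples and returns a plan which satisfies $C[\alpha]\le C_*+2\eps$ with probability at least $1-p$.
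\end{thm}
\begin{proof}
Let $\alpha_t$ be the plan after $t$ generations. Fix a basic optimizer $\alpha^+$ of the RMP on all children of its active columns. Both plans have at most $\ell$ active columns. Consider any moment of the next generation at which the current cost exceeds $C^+[\alpha_t]$. By duality,
$$
   \sum_S\alpha^+_S\,{\rm gain}(S)=\sum_xy(x)\rho(x)-C^+[\alpha_t]>0.
$$
So some active column of $\alpha^+$ has positive gain. It is not in $\Omega$, and the next sample adds it with probability at least $1/(\ell m)$. After at most $\ell$ such additions the cost equals $C^+[\alpha_t]$. The expected number of samples needed is thus at most $\ell^2m$. By Markov's inequality, $C[\alpha_{t+1}]=C^+[\alpha_t]$ with conditional probability at least $\frac12$.

Put $e_t=\max(C[\alpha_t]-C_*-\eps,\,0)$. The cost never increases, and $C[\alpha_t]-C^+[\alpha_t]\ge e_t/(KN)$ by \eqref{accuracy} or \eqref{window}. Hence
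$$
   \E e_{t+1}\le\Bigl(1-\frac1{2KN}\Bigr)\E e_t.
$$
With $h=1$ we have $e_0\le N^2$. H\"older's inequality gives $\Lambda(\rho)\ge N^{4/3}\ell^{-1/3}$, and $V\ge R$. So $e_0\le\ell^2\eps$ for both rules. At the end $\E e_t\le p\,\eps$, and Markov's inequality proves the claim.
\end{proof}

Each sample costs one evaluation of the gain and at most one linear program, with $\ell$ equality constraints and at most $\ell m$ unknowns. Letting the windows grow slowly, we obtain a rigorous three-dimensional counterpart of the scaling observed in \cite{FSV22}.

\begin{coro} \label{C:thermo} (Thermodynamic limit)
Fix $h$ and the ratio $N/\ell$, let $X$ be a cube, and let $\rho$ be arbitrary. Use the window rule with $R=\lfloor(\log_2\ell)^{1/3}\rfloor$. Then after $O(N^5\log N)$ samples, with probability at least $1-1/N$,
$$
   \frac{C[\alpha]-C_*}N=O\bigl((\log N)^{-1/3}\bigr).
$$
\end{coro}
\begin{proof}
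Here $V\le8\ell$ and $m\le16\ell^2$. Apply Theorem \ref{T:steps} with $p=1/N$.
\end{proof}

\section{Sharpness of the error bounds} \label{sec:trap}

We now construct stationary plans whose error matches the upper bounds. Let $h=1$ and $\rho\equiv\frac12$, and describe a column by $s=2\cdot\one_S-1:X\to\{\pm1\}$. Under any plan $s$ has mean zero, so
\begin{equation} \label{spin}
   C[\alpha]=\tfrac14c(X)+\tfrac14\E I(s).
\end{equation}
For every column $s$, the equal mixture of $s$ and $-s$ is a plan.

The grid will consist of {\it cells} $Dn+\{0,1\}^3$ with $n\in\Z^3$, where $D$ is a large integer. Call a cell {\it regular} if $s(Dn+e)=\sigma_n(-1)^{e_1+e_2+e_3}$ for some {\it spin} $\sigma_n=\pm1$. The interaction energy of two regular cells is $-\sigma_n\sigma_{n'}J(n-n')$, where
$$
   J(v)=\bigl(\delta_1^2\delta_2^2\delta_3^2\,|\cdot|^{-1}\bigr)(Dv)
$$
and $\delta_i^2$ is the centred second difference with unit step in direction $i$. Taylor expansion gives, uniformly in $v\ne0$,
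\begin{align}
   J(v)&=D^{-7}\Bigl(45\,P(v)|v|^{-13}+O\bigl(D^{-1}|v|^{-8}\bigr)\Bigr), \label{Jasym}\\
   P(v)&=2|v|^6-21|v|^2(v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2)+231\,v_1^2v_2^2v_3^2. \nonumber
\end{align}
Although $J$ changes sign, a block of cells behaves like a ferromagnet.

\begin{lem} \label{L:ferro}
Let $Y=\{1,\ldots,L\}^3$ and $A\subseteq Y$, and let $\partial A$ be the set of nearest-neighbour bonds between $A$ and $Y\setminus A$.
\begin{itemize}
\item[(a)] If $D$ exceeds a universal constant, then $\sum_{n\in A}\sum_{n'\in Y\setminus A}J(n-n')\ge10D^{-7}|\partial A|$.
\item[(b)] If $|A|\le L^3/2$, then each layer $\{n_1=t\}$ contains at most $2|\partial A|$ points of $A$.
\end{itemize}
\end{lem}
\begin{proof}
Join any two points of $Y$ by the lattice path which adjusts the three coordinates in turn. Every such path from $A$ to $Y\setminus A$ uses a bond of $\partial A$.

(a) For fixed $v$, a bond in direction $i$ lies on at most $|v_i|$ of the paths from $n$ to $n+v$. By cubic symmetry the sum is therefore at least
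$$
   \Bigl(J(1,0,0)-\frac16\sum_{v\ne0}|v|_1J_-(v)\Bigr)|\partial A|,
$$
where $J_-=\max(-J,0)$. We estimate $\Sigma=\sum_v|v|_1P_-(v)|v|^{-13}$. For $|v|_\infty\le2$, the negative values of $P$ are, up to symmetry,
$$
   P(1,1,0)=-26, \qquad P(2,1,0)=-170, \qquad P(2,2,0)=-1664.
$$
They occur 12, 24, and 12 times, and contribute less than $7.4$ to $\Sigma$. Schur's inequality $(a+b+c)^3+9abc\ge4(a+b+c)(ab+bc+ca)$, applied to the $v_i^2$, gives $P(v)\ge-\frac{13}4|v|^6$. So the remaining $v$ contribute at most
$$
   \tfrac{13}4\sqrt3\,\sum_{j\ge3}(24j^2+2)j^{-6}<2.9.
$$
Since $P(1,0,0)=2$ and $45\,(2-10.3/6)>12$, the claim follows from \eqref{Jasym}.

(b) Each bond lies on the paths of at most $L^4/2$ ordered pairs. So $|A|\,L^3/2\le|\partial A|\,L^4/2$, that is, $|A|/L\le|\partial A|$. The line in direction 1 through a point of $A$ either contains a bond of $\partial A$ or lies entirely in $A$. There are at most $|\partial A|$ lines of the first kind and $|A|/L$ of the second.
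\end{proof}

\begin{thm} \label{T:trap} (Sharpness)
There are constants $\kappa>0$ and $L_0$ with the following property. For all integers $L\ge L_0$ and $b\ge2$ there are a grid $X\subset\Z^3$ with $\ell=2N=8bL^3$ and a plan $\alpha$ for $\rho\equiv\frac12$, with two active columns, such that
\begin{itemize}
\item[(i)] for every $k\le2L^3$, $\alpha$ is the unique optimizer of the RMP on the children of its active columns under the $k$-particle rule;
\item[(ii)] $C[\alpha]-C_*\ge\kappa N/L$.
\end{itemize}
\end{thm}

By (i), {\tt GenCol} started from these two columns never leaves $\alpha$. Here $\Lambda(\rho)=2^{-1/3}N$, so the choice $L=\max(L_0,\lceil k^{1/3}\rceil)$ shows that Theorem \ref{T:accuracy} is sharp up to the constant, for every $k$ and arbitrarily large $N$. The choice $b=2$ shows that $k=N/4$ does not suffice for exactness.

\begin{proof}
We choose first $D$, then an integer $g$, and then $L_0$, each sufficiently large. Let $X$ consist of the cells indexed by the blocks
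$$
   Y_j=\{1,\ldots,L\}^3+\bigl(j(L+g),0,0\bigr), \qquad j=1,\ldots,b.
$$
Let $s^0$ be the column in which all cells are regular and $\sigma_n=(-1)^j$ on $Y_j$. Let $\alpha$ be the equal mixture of $s^0$ and $-s^0$. By \eqref{spin} and the symmetry $I(-s)=I(s)$, (i) follows if $I(s)>I(s^0)$ whenever $s\ne s^0$ differs from $s^0$ at no more than $4L^3$ sites.

{\it Step 1: regular cells.} Suppose that $s$ arises from $s^0$ by reversing the spins in a set $A$ with $0<|A|\le L^3/2$. Then
$$
   I(s)-I(s^0)=2\sum_{n\in A}\sum_{n'\notin A}\sigma_n\sigma_{n'}J(n-n'),
$$
where $\sigma$ denotes the spins of $s^0$. Put $A_j=A\cap Y_j$. By Lemma \ref{L:ferro}(a), pairs within one block contribute at least $10D^{-7}\sum_j|\partial A_j|$ to the double sum. For $n$ in the $t$-th layer of a block, \eqref{Jasym} shows that the sum of $|J(n-n')|$ over $n'$ in the other blocks is at most
$$
   KD^{-7}\bigl((g+t)^{-4}+(g+L+1-t)^{-4}\bigr).
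$$
By Lemma \ref{L:ferro}(b), pairs from different blocks therefore contribute at most $KD^{-7}g^{-3}\sum_j|\partial A_j|$ in absolute value. For large $g$ we get $I(s)>I(s^0)$.

{\it Step 2: irregular cells.} Now let $s$ have $r\ge1$ irregular cells, and let $\tilde s$ arise from $s$ by restoring $s^0$ on them. Then $\tilde s$ differs from $s^0$ in at most $4L^3/8$ spins, so $I(\tilde s)\ge I(s^0)$ by Step 1. We show that $I(s)>I(\tilde s)$.

The Coulomb matrix of one cell, with zero diagonal, is diagonalized by the characters of $\{0,1\}^3$. Its eigenvalues are
$$
  3+\tfrac3{\sqrt2}+\tfrac1{\sqrt3}, \quad 1-\tfrac1{\sqrt2}-\tfrac1{\sqrt3}, \quad -1-\tfrac1{\sqrt2}+\tfrac1{\sqrt3}, \quad -3+\tfrac3{\sqrt2}-\tfrac1{\sqrt3}.
$$
The last is the smallest. It is simple, with eigenvector $(-1)^{e_1+e_2+e_3}$. So the internal energy of an irregular cell exceeds that of a regular one by at least a universal $\gamma>0$.

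The potential of a regular cell decays like the inverse fourth power of the distance, which is summable over the cells. So the interactions between one of the $r$ cells and a regular cell, in $s$ or in $\tilde s$, total at most $KrD^{-4}$ in absolute value. It remains to bound from below the interaction among the irregular cells of $s$. Spread their charges over spheres of radius $D/4$. This leaves the interaction between different cells unchanged. The total Coulomb energy is now nonnegative, and that of a single cell is at most $128/D$. So the interaction is at least $-128\,r/D$. Altogether $I(s)-I(\tilde s)\ge(\gamma-K/D)\,r>0$ for large $D$. This proves (i).

{\it Step 3: the domain walls cost energy.} Let $J_{ij}=\sum_{n\in Y_i}\sum_{n'\in Y_j}J(n-n')$. Compare $\alpha$ with the mixture of the two columns in which all spins are equal. By \eqref{spin},
\begin{equation} \label{walls}
   C[\alpha]-C_*\ge\frac12\sum_{i<j,\;j-i\ {\rm odd}}J_{ij}.
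\end{equation}
For $j\ge i+2$ we have $|J_{ij}|\le KL^{-1}(j-i-1)^{-7}$. For adjacent blocks, counting pairs with a given difference and using dominated convergence gives
$$
   \lim_{L\to\infty}L^{-2}J_{j,j+1}=\beta:=\sum_{t>g}(t-g)\sum_{w\in\Z^2}J(t,w).
$$
For $t\ge1$, the function $x'\mapsto(\delta_1^2\delta_2^2\delta_3^2|\cdot|^{-1})(Dt,x')$ on $\R^2$ decays like $|x'|^{-7}$. Its Fourier transform is
$$
   \frac{2\pi}{|\xi|}\,e^{-Dt|\xi|}\,(2\cosh|\xi|-2)(2-2\cos\xi_1)(2-2\cos\xi_2).
$$
This decays exponentially, is nonnegative, and is positive at $\xi=\frac{2\pi}D(1,1)$. By Poisson summation each inner sum in the definition of $\beta$ is positive, so $\beta>0$. For large $L$ the right side of \eqref{walls} is thus at least $\frac14(b-1)\beta L^2-Kb/L$. Since $N=4bL^3$, this proves (ii).
\end{proof}

\begin{rem}
A window mutation moves at most $R^3$ particles. For $L=\max(L_0,R)$ the above grid has $V\le b(DL+R)^3\le KN$. So the same example shows that Theorem \ref{T:window} is sharp.
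\end{rem}

\begin{rem}
One-particle moves can fail even on a line. Take $N=4$, $\rho\equiv\frac12$, and $X=\{0,D,D^2,D^2+D\}+\{0,1\}$ with $D$ large. Let $s^0$ occupy the left site of the first two pairs and the right site of the last two. Equally oriented pairs at distance $r$ have interaction $-2/(r(r^2-1))$. Moving one particle therefore raises $I(s)$, either by $4+O(D^{-1})$ or by $4D^{-3}+O(D^{-5})$. So the mixture of $\pm s^0$ is stationary, although orienting all four pairs equally is cheaper.
\end{rem}

\section{Discussion and conclusions}

For the three-dimensional Coulomb cost, genetic search does get trapped, but the depth of the traps is controlled by the size of the mutations alone. With $k$-particle mutations the worst-case error is of order $k^{-1/3}\int\rho^{4/3}$, uniformly in the particle number and the mesh.

The results have the following limits. The constants were not optimized, so the bounds describe a scaling law and not the precision of practical runs with $k=1$. They concern the unregularized cost, and do not explain the exact recovery seen in the one-dimensional benchmarks of \cite{FSV22}. The bounds for stationary plans hold for any management of the pool, but the step count uses generations and a pool of polynomial size; we do not know whether it persists with a pool of size $O(\ell)$. Finally, our traps live on grids with holes, and it remains open whether traps of the same depth exist for a constant density on a full cube.

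\end{document}
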